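\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\dth}{\delta_\theta}
\newcommand{\dom}{\delta_\omega}

\title{Accelerated Single-Step Gradient Method: Finding Saddle Points at the Optimal Rate using One Back-Propagation per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-step methods train two adversarial networks by updating both from one back-propagation, with no inner loop.
The $f$-GAN convergence theorem gives such a method the rate $1-\delta^2/(2L)$ when the objective is $\delta$-strongly convex-concave and half its squared gradient norm is $L$-smooth.
Under the same hypotheses, with separate moduli $\dth$ and $\dom$ for the two players, we give a single-step method with constant coefficients and rate $1-\Omega(\sqrt{\dth\dom/L})$.
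This rate is optimal. For general coupling, earlier methods reached it only with an inner loop or a second gradient per iteration.
When the hypotheses hold globally, we also show that reducing the squared gradient norm by any factor $\varepsilon\le1/2$ takes $O(\sqrt{L/(\dth\dom)}\log(1/\varepsilon))$ back-propagations, with no logarithm of the condition number, and we prove a matching lower bound.
\end{abstract}

\section{Introduction}
Adversarial training looks for a saddle point of an objective $F(\theta,\omega)$, minimized over the generator parameters $\theta$ and maximized over the parameters $\omega$ of a variational function.
Its cost is dominated by back-propagation. One pass returns both partial gradients at one point $\pi=(\theta,\omega)$.

Nowozin, Cseke and Tomioka~\cite{fgan} proposed the \emph{single-step gradient method}, which updates both players from one such pass.
They measure progress by $J(\pi)=\frac12\|\nabla F(\pi)\|^2$.
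Their Theorem~1 assumes that near a saddle point $F$ is $\delta$-strongly convex in $\theta$ and $\delta$-strongly concave in $\omega$, and that $J$ is $L$-smooth. It concludes that
\begin{equation}\label{eq:old}
J(\pi^t)\le\Big(1-\frac{\delta^2}{2L}\Big)^tJ(\pi^0).
\end{equation}

Faster methods have since been found for objectives with a $\sqrt L$-Lipschitz gradient.
If the two players have moduli $\dth\le\dom$, the best possible leading factor in the number of gradients is
\[
\chi=\sqrt{L/(\dth\dom)} .
\]
It is attained with an inner loop~\cite{foam}, and nearly attained by a recent extragradient scheme~\cite{zhangxu}.
For methods that repeat one fixed update with one gradient, the best factor we know of is $\sqrt L/\dth$, which can be as large as $\chi^2$.

This paper closes that gap; see Table~\ref{tab:rates}. Our contributions are the following.
\begin{itemize}
\item We give a single-step method with constant coefficients whose last iterate converges at rate $1-\Omega(1/\chi)$, from an explicit neighborhood of the saddle point (Theorem~\ref{thm:main}).
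\item We need only the hypotheses of~\cite{fgan}. Smoothness of $J$ turns out to imply a sharp bound on the Hessian of $F$ (Lemma~\ref{lem:hess}).
\item We determine the number of back-propagations needed for $J\le\varepsilon J(\pi^0)$ up to an absolute constant, for every $\varepsilon\le1/2$ (Theorems~\ref{thm:grad} and~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Gradients per iteration & Leading factor & Smoothness assumed of\\
\midrule
Single-step method~\cite{fgan} & one & $L/\dth^2$ & $J$\\
Optimistic gradient~\cite{popov,mokhtari} & one & $\sqrt L/\dth$ & $F$\\
Kovalev and Gasnikov~\cite{foam} & inner loop & $\chi$ & $F$\\
Zhang and Xu~\cite{zhangxu} & predictor and corrector & $\chi$ & $F$\\
Algorithm~\ref{alg:main} & one & $\chi$ & $J$ or $F$\\
\bottomrule
\end{tabular}
\caption{\small Gradient complexity for general coupling and $\dth\le\dom$, without constants and logarithms.}
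\label{tab:rates}
\end{table}

\section{Method}
We state the assumptions and then the two inequalities on which the method rests. All proofs are in the supplementary material.

\subsection{The Saddle Objective}
Let $F$ be twice continuously differentiable on the open Euclidean ball $\mathcal B$ of radius $R\in(0,\infty]$ around $\pi^*$. For all $\pi,\pi'\in\mathcal B$ we assume
\begin{gather}
\nabla F(\pi^*)=0,\qquad \nabla^2_\theta F(\pi)\succeq\dth I,\qquad \nabla^2_\omega F(\pi)\preceq-\dom I,\label{eq:A1}\\
J(\pi')\le J(\pi)+\inner{\nabla J(\pi)}{\pi'-\pi}+\tfrac L2\|\pi'-\pi\|^2.\label{eq:A2}
\end{gather}
For $\dth=\dom=\delta$ these are the hypotheses of~\eqref{eq:old}, with smoothness in the one-sided form used in its proof.
We take $0<\dth\le\dom$. Otherwise, replace $F$ by $-F$ and exchange the players.
As in the analysis of~\cite{fgan}, gradients are exact.

\subsection{Smoothness of the Objective from Smoothness of $J$}
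Since $\nabla J=\nabla^2F\,\nabla F$, condition~\eqref{eq:A2} appears to constrain the Hessian in one direction only. In fact it constrains every direction.

\begin{lemma}\label{lem:hess}
If $\nabla F(\pi^*)=0$ and~\eqref{eq:A2} holds, then every $\pi\in\mathcal B$ satisfies
\[
\|\nabla^2F(\pi)\|\le\sqrt L\;\frac{1+\|\pi-\pi^*\|^2/R^2}{1-\|\pi-\pi^*\|^2/R^2}.
\]
\end{lemma}
No convexity is needed. For $R=\infty$ the bound is $\sqrt L$, which quadratics attain.
Within distance $R/4$ of $\pi^*$ the gradient is therefore $\ell$-Lipschitz with $\ell=\frac65\sqrt L$.

\subsection{Predicting the Gradient under Momentum}
The player with the smaller modulus needs momentum, so its steps can be much longer than a gradient step.
The other player must anticipate how these steps change its own gradient. The Lipschitz bound on that change is too weak.
An extragradient method solves this problem by evaluating a fresh gradient.

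We instead extrapolate from past gradients, so that the prediction error is a \emph{second} difference of $\nabla_\omega F$ along $\theta$.
Convexity controls such differences even without a bound on third derivatives.
Say that $F$ satisfies $\mathrm C(\ell,r)$ if $\nabla F(\pi^*)=0$ and, on the closed ball of radius $4r$ around $\pi^*$, it is $\dth$-strongly convex in $\theta$, $\dom$-strongly concave in $\omega$, and has an $\ell$-Lipschitz gradient.

\begin{lemma}\label{lem:second}
Assume $\mathrm C(\ell,r)$. Let $\theta,\theta'$ lie within $r$ of $\theta^*$, let $\omega$ lie within $r$ of $\omega^*$, and let $\gamma\in[0,1]$. Put
\[
\varphi(\cdot)=F(\theta,\cdot)+\gamma F(\theta',\cdot)-(1+\gamma)F\Big(\frac{\theta+\gamma\theta'}{1+\gamma},\,\cdot\Big).
\]
Then
\begin{align}
\|\nabla\varphi(\omega)\|^2&\le4\ell\,\varphi(\omega),\label{eq:second}\\
\|\nabla_\theta F(\theta',\omega)-\nabla_\theta F(\theta,\omega)\|^2&\le2\ell\big[F(\theta',\omega)-F(\theta,\omega)-\inner{\nabla_\theta F(\theta,\omega)}{\theta'-\theta}\big].\label{eq:coco}
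\end{align}
\end{lemma}
Inequality~\eqref{eq:coco} is standard. Inequality~\eqref{eq:second} is the one that replaces the second gradient.
It charges the prediction error of $\omega$ to the convexity gaps along the path of $\theta$, and the sum of those gaps can be controlled.

\section{Algorithms for the Saddle Objective}

\subsection{Accelerated Single-Step Gradient Method}
Given $(\ell,\dth,\dom)$, set
\begin{equation}\label{eq:par}
\eta=\frac1{250\,\ell},\qquad \tau=\frac14\sqrt{\frac{\dth}{\dom}},\qquad \beta=1-2\tau,\qquad \gamma=1-\tau,\qquad \rho=\frac{\eta\sqrt{\dth\dom}}{10}.
\end{equation}
In Algorithm~\ref{alg:main}, $\theta$ takes a Nesterov momentum step and $\omega$ takes an optimistic step along a filtered gradient.
We start from $\pi^{-2}=\pi^{-1}=\pi^0$. Thus $a_{-1}=a_0$, $b_{-1}=b_0$ and $c_{-1}=c_0=\tau b_0$.

\begin{algorithm}[h]
\caption{\small Accelerated Single-Step Gradient Method (iteration $t\ge0$)}\label{alg:main}
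\begin{algorithmic}[1]
\State Back-propagate once: $a_t=\nabla_\theta F(\pi^t)$, $\;b_t=\nabla_\omega F(\pi^t)$.
\State Filter: $c_t=b_t-\gamma b_{t-1}$.
\State Update: $\theta^{t+1}=\theta^t+\beta(\theta^t-\theta^{t-1})-\eta\,\big(a_t+\beta(a_t-a_{t-1})\big)$.
\State Update: $\omega^{t+1}=\omega^t+\eta\,(2c_t-c_{t-1})$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Besides the last iterate we consider a running average. Let $A_t=(1+\rho)^t$. For a horizon $N$, let $w_t=A_t-\gamma A_{t+1}$ for $t<N$ and $w_N=A_N$. These weights are positive. Define $\bar\pi^N$ by
\[
\bar\theta^N=\frac{\sum_{t=1}^Nw_t\theta^t}{\sum_{t=1}^Nw_t},\qquad
\bar\omega^N=\frac{\sum_{t=1}^NA_t\omega^t}{\sum_{t=1}^NA_t}.
\]
When $R=\infty$, write $\Gamma(\theta,\omega)=\max F(\theta,\cdot)-\min F(\cdot,\omega)$ for the duality gap.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:A1} and~\eqref{eq:A2}. Run Algorithm~\ref{alg:main} with $\ell=\frac65\sqrt L$ from any $\pi^0\in\mathcal B$ with $\|\nabla F(\pi^0)\|\le\dth R/3000$.
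Then all iterates stay in $\mathcal B$, and
\[
J(\pi^t)\le\frac{1600\,L}{\dth^2}\,(1+\rho)^{-t}J(\pi^0),\qquad \rho=\frac1{3000}\sqrt{\frac{\dth\dom}{L}} .
\]
If $R=\infty$, then also $\Gamma(\bar\pi^N)\le5(1+\rho)^{-N}\Gamma(\pi^0)$ whenever $(1+\rho)^N\ge21$.
\end{theorem}

The factor $L/\dth^2$ in the iteration count of~\eqref{eq:old} becomes $\chi$.
This is its square root when $\dth=\dom$, and its fourth root when $\dom$ is of order $\sqrt L$.
The bound on the duality gap has an absolute prefactor.

\subsection{Removing the Prefactor}
The prefactor in the bound on $J$ costs $O(\chi\log(L/\dth^2))$ extra iterations.
Algorithm~\ref{alg:stage} removes this cost by adding quadratic anchors of increasing strength. The stage lengths are fixed in advance, and each iteration still uses one back-propagation.

\begin{algorithm}[h]
\caption{\small Anchored Stages (input: $\pi_0$ and $\varepsilon\in(0,1/2]$)}\label{alg:stage}
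\begin{algorithmic}[1]
\State Let $\ell=\frac65\sqrt L$, $\;\lambda_j=2^j\dth$, $\;n=\min\{j:\lambda_j\ge\ell\}$, $\;F_0=F$.
\For{$j=0,\dots,n$}
\State If $j\ge1$, set $F_j=F_{j-1}+\frac{\lambda_j}2\big(\|\theta-\theta_j\|^2-\|\omega-\omega_j\|^2\big)$.
\State Take the parameters~\eqref{eq:par} for $(5\ell,\lambda_j,\max\{\lambda_j,\dom\})$, with rate $\rho_j$.
\State Let $N_j$ be least with $(1+\rho_j)^{N_j}\ge1000/\varepsilon$ if $j=0$, and $(1+\rho_j)^{N_j}\ge40$ if $j\ge1$.
\State Run Algorithm~\ref{alg:main} on $F_j$ from $\pi_j$ and set $\pi_{j+1}=\bar\pi^{N_j}$.
\EndFor
\State \Return $\pi_{n+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grad}
Assume~\eqref{eq:A1} and~\eqref{eq:A2} with $R=\infty$. Algorithm~\ref{alg:stage} returns a point with $J(\pi_{n+1})\le\varepsilon J(\pi_0)$ after at most $C\chi\log(1/\varepsilon)$ back-propagations, where $C$ is an absolute constant.
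\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:grad} also hold if~\eqref{eq:A2} is replaced by the usual assumption that $\nabla F$ is $\sqrt L$-Lipschitz.
The proofs use~\eqref{eq:A2} only through Lemma~\ref{lem:hess} and the bound $J(\pi)\le\frac L2\|\pi-\pi^*\|^2$.

\subsection{Example: Quadratic Objectives}
\textbf{The plain method.}
Take $F=\frac\delta2(\theta^2-\omega^2)+\sqrt{L-\delta^2}\,\theta\omega$ on $\mathbb R^2$.
One plain step of size $\eta$ multiplies $J$ by $1-2\eta\delta+\eta^2L\ge1-\delta^2/L$.
So no choice of its step sizes improves the order of~\eqref{eq:old}, and the update has to change.

\textbf{Span methods.}
A \emph{span method} starts at $\pi^0=0$. It chooses each new $\theta$ in the span of the $\theta$-gradients seen so far, and each new $\omega$ in the span of the $\omega$-gradients.
Both of our algorithms are of this type when started at $0$.

\begin{theorem}\label{thm:lower}
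Let $\dth\le\dom\le\sqrt L/3$ and $t\ge1$. There is a quadratic $F$ on $\mathbb R^{t+1}$ satisfying~\eqref{eq:A1} and~\eqref{eq:A2} with $R=\infty$, on which every point $\pi$ that a span method produces from $t$ gradients obeys
\[
J(\pi)\ge(1+3/\chi)^{-2t}J(\pi^0)>0 .
\]
\end{theorem}
Hence at least $\frac16\chi\log(1/\varepsilon)$ back-propagations are necessary, which matches Theorem~\ref{thm:grad} for every $\varepsilon\le1/2$.

\section{Related Work}
We restrict attention to deterministic first-order methods. Rates are expressed in our notation.

\emph{One-gradient methods.}
The optimistic method of Popov~\cite{popov} has leading factor $\sqrt L/\dth$~\cite{mokhtari}.
So do alternating extrapolation~\cite{lee}, randomized negative step sizes~\cite{slingshot} and negative momentum~\cite{negmom}.
The lifted primal-dual method~\cite{lpd} is optimal with one gradient call per iteration, but it requires the players to be coupled bilinearly.
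Algorithm~\ref{alg:main} combines Popov's step with Nesterov's momentum~\cite{nesterov} and allows any coupling.

\emph{Accelerated methods for general coupling.}
Lin, Jin and Jordan~\cite{ljj} and Wang and Li~\cite{wangli} reached $\chi$ up to logarithms with nested loops.
Kovalev and Gasnikov~\cite{foam} obtained the first optimal method. The term $U_t$ in our proof is a partial conjugate of $F$, a device central to their work.
Ke, Mei and Zhang~\cite{ke} give parameter-free methods that also rely on a subsolver.
The closest work is that of Zhang and Xu~\cite{zhangxu}, who remove the inner loop with a near-optimal predictor-corrector extragradient method.
The factor $\chi$ is therefore not new. What is new is attaining it with one gradient in a fixed update, under the hypotheses of~\cite{fgan}, together with the absolute prefactors in $\Gamma$ and $J$.
Finer bounds are available when the Hessian blocks have separate constants~\cite{wangli,nonlinear}, and we do not address that setting.

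\emph{Small gradients.}
Accumulating regularizers, as in Algorithm~\ref{alg:stage}, is an idea of Allen-Zhu~\cite{allenzhu}. It was adapted to saddle problems by Chen and Luo~\cite{chenluo}, and used to remove logarithms in convex minimization by Lan, Ouyang and Zhang~\cite{loz}.

\emph{Regularity theory.}
Lemma~\ref{lem:hess} treats $\frac12\|\nabla F\|^2=J$ as an eikonal equation. Its proof is a quantitative form of the classical semiconcavity argument for Hamilton--Jacobi equations~\cite{cannarsa}; see also~\cite{ignat}.
Lemma~\ref{lem:second} applies Glaeser's inequality for nonnegative functions~\cite{glaeser} to a convexity gap.

\emph{Lower bounds.}
Ibrahim et al.~\cite{ibrahim} and Zhang, Hong and Zhang~\cite{zhz} proved that the factor $\chi$ is necessary, using quadratic chains.
Theorem~\ref{thm:lower} adapts their construction by weakening the first link, which gives a bound on $J$ with prefactor one.

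\section{Discussion}
Keeping to one back-propagation per iteration and a fixed update costs only a constant factor in the convergence rate of strongly convex-concave problems.

Our constants are conservative, so the improvement over~\eqref{eq:old} is one of order and is guaranteed only for ill-conditioned problems.
The parameters depend on $L$, $\dth$ and $\dom$, and Theorem~\ref{thm:grad} needs the hypotheses globally.
We have not analyzed minibatch noise, nor objectives that fail to be convex-concave, as those of deep networks generally do.

{\small
\begin{thebibliography}{99}
\bibitem{fgan} S. Nowozin, B. Cseke, R. Tomioka. $f$-GAN: Training generative neural samplers using variational divergence minimization. arXiv:1606.00709, 2016.
\bibitem{foam} D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653, 2022.
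\bibitem{zhangxu} M. Zhang, Z. Xu. Near-optimal single-loop predictor--corrector extragradient method for strongly convex--strongly concave minimax optimization. arXiv:2609.20327, 2026.
\bibitem{popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28, 1980.
\bibitem{mokhtari} A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems. \emph{AISTATS}, 2020.
\bibitem{lee} J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024.
\bibitem{slingshot} H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem{negmom} H. Shugart, S. Wang, J. M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.
\bibitem{lpd} K. K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. \emph{AISTATS}, 2022.
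\bibitem{nesterov} Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Dokl. Akad. Nauk SSSR}, 269, 1983.
\bibitem{ljj} T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{wangli} Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. \emph{NeurIPS}, 2020.
\bibitem{ke} S. Ke, S. Mei, J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
\bibitem{nonlinear} Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{chenluo} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 2024.
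\bibitem{loz} G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
\bibitem{cannarsa} P. Cannarsa, C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{ignat} R. Ignat. A short proof of the $\mathcal C^{1,1}$ regularity for the eikonal equation. arXiv:2409.05204, 2024.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13, 1963.
\bibitem{ibrahim} A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. \emph{ICML}, 2020.
\bibitem{zhz} J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. arXiv:1912.07481.
\end{thebibliography}}

\appendix
\begin{center}{\LARGE Supplementary Materials}\end{center}

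\section{Introduction}
Section~\ref{sec:lem} proves the two lemmas of the main text. Sections~\ref{sec:main}, \ref{sec:grad} and~\ref{sec:lower} prove the three theorems.
In Sections~\ref{sec:lem} and~\ref{sec:main} we translate so that $\pi^*=0$ and $F(0)=0$.

\section{Proofs of Lemmas~\ref{lem:hess} and~\ref{lem:second}}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Since $J(0)=0$ and $\nabla J(0)=0$, condition~\eqref{eq:A2} gives $\|\nabla F(\pi)\|\le\sqrt L\|\pi\|$. It also gives
\[
J(\pi+d)+J(\pi-d)\le2J(\pi)+L\|d\|^2\qquad\text{whenever }\pi\pm d\in\mathcal B .
\]
Fix $\pi$ and $S>0$ with $\|\pi\|e^{\sqrt LS}<R$.
By Gronwall's inequality, the solution of $z'=\nabla F(z)$ with $z(0)=\pi$ exists on $[0,S]$ and stays in a compact subset of $\mathcal B$.
Every $C^1$ curve $y$ in $\mathcal B$ satisfies
\[
F(y(S))-F(y(0))=\int_0^S\inner{\nabla F(y)}{y'}\,\mathrm ds\le\int_0^S\big(\tfrac12\|y'\|^2+J(y)\big)\,\mathrm ds,
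\]
with equality for $y=z$.

Let $h(s)=\sinh(\sqrt L(S-s))/\sinh(\sqrt LS)$, so that $h(0)=1$ and $h(S)=0$.
For small $d$, apply the inequality to $y=z+hd$ and $y=z-hd$, add, and subtract twice the equality for $z$. We obtain
\[
2F(\pi)-F(\pi+d)-F(\pi-d)\le\|d\|^2\int_0^S(h'^2+Lh^2)\,\mathrm ds=\|d\|^2\sqrt L\coth(\sqrt LS).
\]
Hence $\nabla^2F(\pi)\succeq-\sqrt L\coth(\sqrt LS)I$.
The function $-F$ has the same $J$, which gives the matching upper bound.
Finally let $e^{\sqrt LS}$ increase to $R/\|\pi\|$, understood as $\infty$ if $\pi=0$ or $R=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Convexity in $\theta$ gives $\varphi(\omega')\ge0$ for $\|\omega'\|\le3r$.
The first two terms of $\varphi$ are concave and the third is $2\ell$-smooth. So for such $\omega'$,
\[
0\le\varphi(\omega')\le\varphi(\omega)+\inner{\nabla\varphi(\omega)}{\omega'-\omega}+\ell\|\omega'-\omega\|^2 .
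\]
The Lipschitz bound gives $\|\nabla\varphi(\omega)\|\le4\ell r$. We may therefore take $\omega'=\omega-\nabla\varphi(\omega)/(2\ell)$, which proves~\eqref{eq:second}.

For~\eqref{eq:coco}, view the bracket as a function $\psi(\theta')$. It is nonnegative and $\ell$-smooth for $\|\theta'\|\le3r$, and $\|\nabla\psi(\theta')\|\le2\ell r$ at the given point.
Evaluating it at $\theta'-\nabla\psi(\theta')/\ell$ gives $\|\nabla\psi(\theta')\|^2\le2\ell\psi(\theta')$.
All points used have norm at most $\sqrt{10}\,r<4r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We bound the prediction errors, derive an energy inequality, and then deduce both claims.
In Lemmas~\ref{lem:err} and~\ref{lem:energy} we fix $N\ge1$ and assume $\mathrm C(\ell,r)$ and $\|\pi^t\|\le r$ for all $t\le N$.

Since $\dom\le\ell$, the parameters~\eqref{eq:par} satisfy
\[
\tau\le\tfrac14,\qquad \dth=16\tau^2\dom,\qquad \rho=\tfrac25\eta\tau\dom\le\tfrac{\tau}{625},\qquad \gamma(1+\rho)\le1 .
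\]
For a sequence $u$ write $\Delta u_t=u_t-u_{t-1}$, $u^-_t=u_{t-1}$, and $\wn u^2=\sum_{t=1}^NA_t\|u_t\|^2$.
If $u_0=0$, then $\wn{u^-}^2\le(1+\rho)\wn u^2$.
All sums below run over $1\le t\le N$ unless marked otherwise. Define
\[
v_t=\Delta\theta^t-\eta\Delta a_t,\qquad p_t=\beta v_t+2\tau(\theta^t-\eta a_t),\qquad q_t=\omega^t+\eta\Delta c_t .
\]
At $t=0$ the vectors $v_0$, $\Delta a_0$, $\Delta c_0$ and $\Delta\pi^0$ vanish. For $t\ge1$ the updates give
\begin{equation}\label{eq:rec}
v_t=\beta v_{t-1}-\eta a_t,\qquad p_t=p_{t-1}-\eta a_t,\qquad q_t=q_{t-1}+\eta c_t .
\end{equation}
We compare an error $E$ with a gain $G$:
\begin{gather*}
E^2=\wn{\Delta a}^2+\wn{\Delta c}^2,\qquad G^2=\wn{a^-}^2+\wn{c^-}^2+K^2+\|b_0\|^2,\\
\text{where}\quad K^2=\eta^{-2}\big(\tau\wn{v^-}^2+A_N\|v_N\|^2\big).
\end{gather*}

\subsection{The Prediction Errors}
\begin{lemma}\label{lem:err}
$E^2\le G^2/7$.
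\end{lemma}
\begin{proof}
Split $X^2=E^2+G^2$ into
\[
X_\theta^2=\wn{a^-}^2+\wn{\Delta a}^2+K^2,\qquad X_\omega^2=\wn{c^-}^2+\wn{\Delta c}^2+\|b_0\|^2 .
\]

\emph{Step 1: increments.}
The updates give $\Delta\omega^t=\eta(c_{t-1}+\Delta c_{t-1})$ and
\[
s_t:=\Delta\theta^t-\gamma\Delta\theta^{t-1}=-\tau v_{t-1}-\eta a_{t-1}-\eta\gamma\Delta a_{t-1}.
\]
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:incr}
\wn{\Delta\omega}\le1.5\,\eta X_\omega,\qquad \wn s\le2\eta X_\theta .
\end{equation}
Next, $\tau b_t=\gamma(\tau b_{t-1})+\tau c_t$ is a convex combination. So $\tau^2\|b_t\|^2\le\gamma\tau^2\|b_{t-1}\|^2+\tau\|c_t\|^2$ for $t\ge0$.
Summing with weights gives
\[
\tau^2\wn{b^-}^2\le\gamma(1+\rho)\tau^2\wn{b^-}^2+\tau^2\|b_0\|^2+\tau\wn{c^-}^2 .
\]
As $1-\gamma(1+\rho)\ge\tau-\rho$, we get $\tau\wn{b^-}\le1.01X_\omega$.
From $\Delta b_t=c_{t-1}+\Delta c_t-\tau b_{t-1}$ it follows that $\wn{\Delta b}\le2.5X_\omega$.

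\emph{Step 2: convexity gaps.}
Define the nonnegative quantities
\begin{align*}
D_t&=F(\theta^{t-1},\omega^t)-F(\pi^t)+\inner{a_t}{\Delta\theta^t},\\
D'_t&=F(\theta^t,\omega^{t-1})-F(\pi^{t-1})-\inner{a_{t-1}}{\Delta\theta^t},
\end{align*}
and let $M=\sum A_t(D_t+D_t')$. Note that $D_0=0$.
Concavity gives $F(\theta^{t-1},\omega^t)\le F(\pi^{t-1})+\inner{b_{t-1}}{\Delta\omega^t}$ and $F(\theta^t,\omega^{t-1})\le F(\pi^t)-\inner{b_t}{\Delta\omega^t}$. Therefore
\[
D_t+D'_t\le\inner{\Delta a_t}{\Delta\theta^t}-\inner{\Delta b_t}{\Delta\omega^t}.
\]
By Step~1, the last term contributes at most $4\eta X_\omega^2$ to $M$. For the first term, \eqref{eq:rec} gives
\[
\inner{\Delta a_t}{\Delta\theta^t}=\inner{a_t}{v_t}-\beta\inner{a_{t-1}}{v_{t-1}}+\eta\inner{a_{t-1}}{a_t}+\eta\|\Delta a_t\|^2 .
\]
Put $x=\wn{a^-}$ and $e=\wn{\Delta a}$, so that $\wn a\le x+e$. Since $0\le A_t-\beta A_{t+1}\le2\tau A_{t+1}$ and $v_0=0$,
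\begin{align*}
\sum A_t\inner{\Delta a_t}{\Delta\theta^t}
&\le A_N\inner{a_N}{v_N}+2\tau x\wn{v^-}+\eta x(x+e)+\eta e^2\\
&\le\eta\big[(x+e)K+xK+x^2+xe+e^2\big]\le4\eta X_\theta^2 .
\end{align*}
Thus $M\le4\eta X^2$.

\emph{Step 3: errors.}
By~\eqref{eq:coco} at $\omega^t$ and the Lipschitz bound,
\[
\|\Delta a_t\|\le\sqrt{2\ell D_t}+\ell\|\Delta\omega^t\| .
\]
Now take $\varphi$ from Lemma~\ref{lem:second} with $\theta=\theta^t$ and $\theta'=\theta^{t-2}$.
The middle point $\tilde\theta=(\theta^t+\gamma\theta^{t-2})/(1+\gamma)$ satisfies $(1+\gamma)(\tilde\theta-\theta^{t-1})=s_t$.
By convexity,
\[
(1+\gamma)F(\tilde\theta,\omega^{t-1})\ge(1+\gamma)F(\pi^{t-1})+\inner{a_{t-1}}{s_t},
\]
and hence $\varphi(\omega^{t-1})\le D'_t+\gamma D_{t-1}$.
Compare $\Delta c_t=b_t+\gamma b_{t-2}-(1+\gamma)b_{t-1}$ with $\nabla\varphi(\omega^{t-1})$ term by term and use~\eqref{eq:second}:
\[
\|\Delta c_t\|\le\sqrt{4\ell(D'_t+\gamma D_{t-1})}+\ell\big(\|\Delta\omega^t\|+\gamma\|\Delta\omega^{t-1}\|+\|s_t\|\big).
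\]
Take weighted norms, using $\gamma(1+\rho)\le1$ for the delayed terms:
\[
\wn{\Delta a}\le\sqrt{2\ell M}+\ell\wn{\Delta\omega},\qquad \wn{\Delta c}\le\sqrt{4\ell M}+\ell\big(2\wn{\Delta\omega}+\wn s\big).
\]
With~\eqref{eq:incr}, Step~2 and $\eta\ell=1/250$,
\[
E\le\sqrt{6\ell M}+\ell\big(3\wn{\Delta\omega}+\wn s\big)\le\big(\sqrt{24\eta\ell}+6.5\,\eta\ell\big)X\le0.34X .
\]
So $E^2\le(E^2+G^2)/8$, which is the claim.
\end{proof}

\subsection{The Energy Inequality}
Write $\|\pi\|_\delta^2=\dth\|\theta\|^2+\dom\|\omega\|^2$. For a comparison point $\pi^\circ$ with $\|\pi^\circ\|\le r$, let
\[
W_t=\frac{\|p_t-2\tau\theta^\circ\|^2}{4\eta}+\frac{\|q_t-\omega^\circ\|^2}{2\eta}.
\]
\begin{lemma}\label{lem:energy}
For every such $\pi^\circ$,
\begin{multline*}
\sum w_tF(\theta^t,\omega^\circ)-\tau\sum A_tF(\theta^\circ,\omega^t)+A_NW_N+\frac{\eta G^2}{20}\\
\le\max\{F(\pi^0),0\}+\eta\|\nabla F(\pi^0)\|^2+\frac{2\|\pi^0-\pi^\circ\|_\delta^2}{\eta\dom}.
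\end{multline*}
\end{lemma}
\begin{proof}
\emph{Step 1: one iteration.}
Let $U_t=F(\pi^t)+\inner{b_t}{\omega^\circ-\omega^t}$. Strong concavity gives
\begin{equation}\label{eq:U}
U_t\ge F(\theta^t,\omega^\circ)+\tfrac{\dom}2\|\omega^t-\omega^\circ\|^2 .
\end{equation}
Convexity followed by concavity, and strong convexity, give respectively
\begin{align*}
F(\pi^t)&\le U_{t-1}+\inner{b_{t-1}}{\omega^t-\omega^\circ}+\inner{a_t}{\Delta\theta^t},\\
F(\pi^t)&\le F(\theta^\circ,\omega^t)+\inner{a_t}{\theta^t-\theta^\circ}-\tfrac{\dth}2\|\theta^t-\theta^\circ\|^2 .
\end{align*}
Combine them with weights $\gamma$ and $\tau$:
\begin{multline}\label{eq:one}
U_t-\gamma U_{t-1}-\tau F(\theta^\circ,\omega^t)+\tfrac{\tau\dth}2\|\theta^t-\theta^\circ\|^2\\
\le\inner{a_t}{\theta^t-\gamma\theta^{t-1}-\tau\theta^\circ}-\inner{c_t}{\omega^t-\omega^\circ}.
\end{multline}
By definition, $\theta^t-\gamma\theta^{t-1}=\frac12(p_t+v_t)+\eta(a_t-\gamma a_{t-1})$ and $\omega^t=q_t-\eta\Delta c_t$.
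Expanding squares with~\eqref{eq:rec} shows that the right side of~\eqref{eq:one} equals
\begin{multline}\label{eq:rhs}
W_{t-1}-W_t+\frac{\beta^2\|v_{t-1}\|^2-\|v_t\|^2}{4\eta}\\
+\frac\eta2\Big(\|a_t-\gamma a_{t-1}\|^2-\gamma^2\|a_{t-1}\|^2+\|\Delta c_t\|^2-\|c_{t-1}\|^2\Big).
\end{multline}

\emph{Step 2: summation.}
We have $\|a_t-\gamma a_{t-1}\|^2\le2\|\Delta a_t\|^2+2\tau^2\|a_{t-1}\|^2$. Also $\gamma^2-2\tau^2\ge\frac7{16}$ and $(1+\rho)^{-1}-\beta^2\ge3\tau-\rho$.
So the sum of~\eqref{eq:rhs} with weights $A_t$ is at most
\begin{multline}\label{eq:sum}
A_1W_0-A_NW_N+\rho\sum_{t=1}^{N-1}A_tW_t-\frac{A_N\|v_N\|^2+(3\tau-\rho)\wn{v^-}^2}{4\eta}\\
+\eta\Big(\wn{\Delta a}^2+\tfrac12\wn{\Delta c}^2-\tfrac7{32}\wn{a^-}^2-\tfrac12\wn{c^-}^2\Big).
\end{multline}
On the left of~\eqref{eq:one}, $\sum A_t(U_t-\gamma U_{t-1})=\sum w_tU_t-\gamma A_1U_0$, and $w_t\ge(\tau-\rho)A_t$.

The definitions of $p_t$ and $q_t$ give
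\[
W_t\le\frac{3\tau^2\|\theta^t-\theta^\circ\|^2+\|\omega^t-\omega^\circ\|^2}{\eta}+\frac{3\|v_t\|^2}{4\eta}+3\tau^2\eta\|a_t\|^2+\eta\|\Delta c_t\|^2 .
\]
Since $3\rho\tau^2/\eta\le\tau\dth/2$ and $\rho/\eta\le(\tau-\rho)\dom/2$, the two distance terms in $\rho A_tW_t$ are absorbed by those in~\eqref{eq:one} and~\eqref{eq:U}.
The other terms of $\rho\sum_{t<N}A_tW_t$ total at most
\[
\frac{3\rho}{4\eta}\wn{v^-}^2+3\rho\tau^2\eta\wn{a^-}^2+\rho\eta\wn{\Delta c}^2 .
\]
Adding these to the last two terms of~\eqref{eq:sum} gives at most
\[
\eta E^2-\frac\eta5\big(G^2-\|b_0\|^2\big)\le\frac\eta5\|b_0\|^2-\frac\eta{20}G^2,
\]
where the inequality is Lemma~\ref{lem:err}.
The left side of the lemma is therefore at most $\gamma A_1U_0+A_1W_0+\eta\|b_0\|^2/5$.

\emph{Step 3: initial terms.}
We have $\gamma A_1\le1$ and
\begin{align*}
U_0&\le F(\pi^0)+\frac\eta2\|b_0\|^2+\frac{\|\omega^0-\omega^\circ\|^2}{2\eta},\\
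W_0&\le\frac{2\tau^2\|\theta^0-\theta^\circ\|^2}\eta+2\tau^2\eta\|a_0\|^2+\frac{\|\omega^0-\omega^\circ\|^2}{2\eta}.
\end{align*}
Substituting $\tau^2=\dth/(16\dom)$ finishes the proof.
\end{proof}

\subsection{The Last Iterate}
By Lemma~\ref{lem:hess}, $\mathrm C(\ell,r)$ holds with $\ell=\frac65\sqrt L$ and $r=R/16$, or with every $r$ if $R=\infty$.
Let $g=\|\nabla F(\pi^0)\|$. Strong convexity and concavity on $\mathcal B$ give
\[
\|\pi^0\|_\delta^2\le\inner{a_0}{\theta^0}-\inner{b_0}{\omega^0}\le g\|\pi^0\| .
\]
Hence $\|\pi^0\|\le g/\dth$ and $\|\pi^0\|_\delta^2\le g^2/\dth$. Also $F(\pi^0)\le F(0,\omega^0)+\inner{a_0}{\theta^0}\le g^2/\dth$.

We prove by induction that
\begin{equation}\label{eq:dist}
\|\pi^t\|\le\frac{40\,g}{\dth\sqrt{A_t}} .
\end{equation}
It holds for $t=0$. Suppose it holds for all $t<N$.
The updates and $\|\nabla F(\pi^t)\|\le\ell\|\pi^t\|$ give
\[
\|\pi^N\|\le4\max_{t<N}\|\pi^t\|\le160g/\dth\le R/16 .
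\]
So Lemma~\ref{lem:energy} applies. Take $\pi^\circ=0$. Because $F(\theta^t,0)\ge0\ge F(0,\omega^t)$ and $\eta\dom\le1/250$,
\[
A_NW_N+\frac{\eta G^2}{20}\le\frac{3g^2}{\eta\dth\dom}.
\]
Put $\zeta=g/\sqrt{\dth\dom A_N}$. The bound on $W_N$ gives $\|p_N\|\le3.5\zeta$ and $\|q_N\|\le2.5\zeta$.
The bound on $G$ reads $\eta G\le\sqrt{60A_N}\,\zeta$. With Lemma~\ref{lem:err} it gives
\[
\|v_N\|\le8\zeta,\qquad \eta\|a_N\|\le11\zeta,\qquad \eta\|\Delta c_N\|\le3\zeta .
\]
Since $\theta^N=(p_N-\beta v_N)/(2\tau)+\eta a_N$ and $\omega^N=q_N-\eta\Delta c_N$, we find
\[
\|\pi^N\|\le\Big(\frac{5.75}\tau+16.5\Big)\zeta\le\frac{10\zeta}\tau=\frac{40\,g}{\dth\sqrt{A_N}} .
\]
This proves~\eqref{eq:dist}. The first claim of Theorem~\ref{thm:main} follows from $J(\pi^t)\le\frac L2\|\pi^t\|^2$ and $g^2=2J(\pi^0)$.

\subsection{The Duality Gap}
The second claim is a case of the next lemma, which we also need for Theorem~\ref{thm:grad}.
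Suppose $\mathrm C(\ell,r)$ holds for every $r$. Then
\begin{equation}\label{eq:gap}
J(\pi)/\ell\le\Gamma(\pi)\le J(\pi)/\dth,\qquad \tfrac12\|\pi-\pi^*\|_\delta^2\le\Gamma(\pi).
\end{equation}
The first pair follows by applying smoothness and strong convexity or concavity to each player separately. The last bound follows from $\Gamma(\pi)\ge F(\theta,\omega^*)-F(\theta^*,\omega)$.

\begin{lemma}\label{lem:gap}
If $\mathrm C(\ell,r)$ holds for every $r$ and $A_N\ge21$, then $\Gamma(\bar\pi^N)\le5\Gamma(\pi^0)/A_N$.
\end{lemma}
\begin{proof}
Write $\bar\Gamma=\Gamma(\bar\pi^N)$ and $\Gamma^0=\Gamma(\pi^0)$.
Let $\omega^\circ$ maximize $F(\bar\theta^N,\cdot)$ and let $\theta^\circ$ minimize $F(\cdot,\bar\omega^N)$.
Since $F(\bar\theta^N,0)\ge0\ge F(0,\bar\omega^N)$, strong concavity and convexity give
\[
F(\bar\theta^N,\omega^\circ)\ge\tfrac\dom2\|\omega^\circ\|^2,\qquad -F(\theta^\circ,\bar\omega^N)\ge\tfrac\dth2\|\theta^\circ\|^2 .
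\]
Thus $\|\pi^\circ\|_\delta^2\le2\bar\Gamma$, and by~\eqref{eq:gap}, $\|\pi^0-\pi^\circ\|_\delta^2\le4\Gamma^0+4\bar\Gamma$.
Also $F(\pi^0)\le\Gamma^0$ and $\|\nabla F(\pi^0)\|^2\le2\ell\Gamma^0$.
So the right side of Lemma~\ref{lem:energy} is at most $(9\Gamma^0+8\bar\Gamma)/(\eta\dom)$.

Let $S=\tau\sum A_t$. Then $\sum w_t=S+\gamma A_1$ and $S\ge\tau(A_N-1)/\rho=2.5(A_N-1)/(\eta\dom)$.
By Jensen's inequality and $F(\bar\theta^N,\omega^\circ)\ge0$, the left side of Lemma~\ref{lem:energy} is at least $S\bar\Gamma$.
Hence $(2.5A_N-10.5)\bar\Gamma\le9\Gamma^0$, and $2.5A_N-10.5\ge2A_N$ for $A_N\ge21$.
\end{proof}

\section{Proof of Theorem~\ref{thm:grad}}\label{sec:grad}
\begin{proof}
By Lemma~\ref{lem:hess}, $\dth\le\dom\le\sqrt L<\ell$. So $n\ge1$ and $\ell\le\lambda_n<2\ell$.
Since $\sum_{i=1}^j\lambda_i\le2\lambda_j$, each $F_j$ has a $5\ell$-Lipschitz gradient.
It is $\lambda_j$-strongly convex and $\max\{\lambda_j,\dom\}$-strongly concave, so it has a unique saddle point and Lemma~\ref{lem:gap} applies to it.

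\emph{Cost.}
We have $\rho_j\ge2^{j/2}\sqrt{\dth\dom}/(12500\,\ell)$ and $\rho_j<1$.
Hence $N_0=O(\chi\log(1/\varepsilon))$, and $N_j=O(2^{-j/2}\chi)$ for $j\ge1$. The total is $O(\chi\log(1/\varepsilon))$.

\emph{Gaps.}
Let $\Gamma_j$ be the duality gap of $F_j$. Put $\Lambda_j=\Gamma_j(\pi_{j+1})$ and $\sigma=\varepsilon J(\pi_0)/200$.
Lemma~\ref{lem:gap} and~\eqref{eq:gap} give $\Lambda_0\le\sigma/\dth$.
Adding a regularizer centered at $\pi_j$ cannot increase the gap at $\pi_j$. So for $j\ge1$,
\[
\Gamma_j(\pi_j)\le\Lambda_{j-1},\qquad \Lambda_j\le\Lambda_{j-1}/8,\qquad\text{and thus}\qquad \Lambda_j\le8^{-j}\sigma/\dth .
\]

\emph{Gradient.}
By~\eqref{eq:gap}, both $\pi_j$ and $\pi_{j+1}$ lie within $\sqrt{2\Lambda_{j-1}/\lambda_j}$ of the saddle point of $F_j$. Therefore
\[
\lambda_j\|\pi_{j+1}-\pi_j\|\le2\sqrt{2\lambda_j\Lambda_{j-1}}\le8\cdot2^{-j}\sqrt\sigma .
\]
Also by~\eqref{eq:gap}, $\|\nabla F_n(\pi_{n+1})\|^2\le10\ell\Lambda_n\le10\lambda_n\Lambda_n\le4\sigma$. Removing the regularizers,
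\begin{align*}
\|\nabla F(\pi_{n+1})\|&\le2\sqrt\sigma+\sum_{i=1}^n\lambda_i\|\pi_{n+1}-\pi_i\|\\
&\le2\sqrt\sigma+\sum_{j=1}^n2\lambda_j\|\pi_{j+1}-\pi_j\|\le18\sqrt\sigma .
\end{align*}
Hence $J(\pi_{n+1})\le162\sigma\le\varepsilon J(\pi_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\begin{proof}
Put $s=\sqrt L/3$, $\kappa=\sqrt{\dth\dom}/s=3/\chi\le1$, and $\nu=\sqrt{\dth/\dom}\le1$.
Number the coordinates $0,\dots,t$. Assign the even ones to $\theta$ and the odd ones to $\omega$.
Let $H$ be symmetric and tridiagonal, with
\[
H_{ii}=\dth\ \ (i\text{ even}),\qquad H_{ii}=-\dom\ \ (i\text{ odd}),\qquad H_{01}=s\sqrt\kappa,\qquad H_{i,i+1}=s\ \ (i\ge1).
\]
Let $F(\pi)=\frac12\inner\pi{H\pi}+\inner{e_0}\pi$.
Then~\eqref{eq:A1} holds. Since $\|H\|\le\dom+2s\le\sqrt L$ and $\nabla^2J=H^2$, so does~\eqref{eq:A2}. Also $J(0)=\frac12$.

Each gradient exposes at most one new coordinate. So a point $\pi$ produced from $t$ gradients is supported on $0,\dots,t-1$.

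Define a vector $u$ by $u_0=1$ and $(Hu)_i=0$ for $i<t$.
Let $m_i=|u_i|$ for even $i$ and $m_i=|u_i|/\nu$ for odd $i$.
Using $\dth=\nu\kappa s$ and $\nu\dom=\kappa s$, the equations give, as far as the indices exist,
\[
m_1=\sqrt\kappa,\qquad m_2=\sqrt\kappa\,(1+\kappa),\qquad m_{i+1}\le m_{i-1}+\kappa m_i\quad(i\ge2).
\]
Thus $|u_i|\le m_i\le\sqrt\kappa(1+\kappa)^{i-1}$ for $i\ge1$, and
\[
\|u\|^2\le1+\kappa\sum_{i=1}^t(1+\kappa)^{2(i-1)}\le(1+\kappa)^{2t}.
\]
Finally, $\inner u{\nabla F(\pi)}=\inner{Hu}\pi+u_0=1$. By Cauchy--Schwarz, $J(\pi)\ge1/(2\|u\|^2)\ge(1+\kappa)^{-2t}J(0)$.
\end{proof}

\end{document}
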